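# Sharp Kronecker Rank Exponents for Preconditioning Box-Constrained Elliptic Optimal Control Problems with Random Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the semismooth Newton matrices of a box-constrained elliptic control problem on a square, discretized by stochastic Galerkin finite elements. The random diffusion coefficient is Lipschitz in space. Li, Onwunta and Wang analyze a preconditioner that is robust in the control cost $\gamma$ but has no Kronecker structure, and they compute with a single Kronecker product. We study all preconditioners that are sums of $r$ Kronecker products, or whose inverses are. Suppose that the boundary of the free set moves nondegenerately with the parameter, and that the mesh and the polynomial degree are fine enough in terms of $r$ and $\log(1/\gamma)$. Then each such preconditioner leaves a condition number of at least $c\gamma^{-1}(r\log(1/\gamma))^{-9/2}$. For free sets that are regular level sets of one function, and mesh width $h\le\gamma^{1/4}$, we attain $C(1+\gamma^{-1}r^{-9/2})$. In this setting the Kronecker rank needed for robustness is therefore $\gamma^{-2/9}$, up to one logarithm. In the worst case over all stochastic spaces, the exponent is $4/9$ for regular free sets and $1/2$ for arbitrary ones.

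## 1. Introduction

Optimal control problems with pointwise control bounds are commonly solved by semismooth Newton methods [10, 23]. Each step requires a linear solve whose matrix depends on the *free set*, where no bound is attained. For a small control cost $\gamma$ this dependence is strong, and the deterministic preconditioners of [7, 17] take the set into account.

When the coefficients are random, a stochastic Galerkin (SG) discretization leads to a tensor product space, and most preconditioners respect that structure. Mean-based and Kronecker product preconditioners have one term [18, 19]. Truncation preconditioners have several [4], and Voet [22] approximates a matrix or its inverse by a short sum of Kronecker products. For SG control problems without bounds, see [3, 12]. For parametric systems one may also interpolate a few inverses [24], or assign one preconditioner to each cluster of parameters [20, 21]. These works construct and analyze particular preconditioners. We know of no earlier lower bound for the control problem that covers all preconditioners with a given number of terms.

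Li, Onwunta and Wang [13] combine control bounds with SG and observe that the two features conflict, because the free set depends on the parameter. Their preconditioner $P_W$ contains the free-set term exactly and is uniform in $\gamma$. Their computations use a single Kronecker product $P_k$, which deteriorates as $\gamma$ decreases. This leaves open whether a better product, or a few more terms, would restore uniformity.

In this paper we determine, up to logarithms, what $r$ terms can achieve. The domain is a square, and the coefficient is uniformly elliptic and Lipschitz in space. Let $\Lambda=\log_2(1/\gamma)$, let $K$ be the number of random variables, and let $P$ be the polynomial degree. The table gives our bounds on the best condition number, up to constants. The upper bounds assume $h^4\le\gamma$ and are uniform in $K$ and $P$. The classes of free sets are defined in Section 2.2.

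| Free sets | Upper bound | Lower bound | The lower bound holds for |
|---|---|---|---|
| regular level sets | $1+\gamma^{-1}r^{-9/2}$ | $\gamma^{-1}(r\Lambda)^{-9/2}$ | every moving boundary with $K$ fixed, if $h\lesssim(r\Lambda)^{-1}$, $P\gtrsim r\Lambda^2$ |
| regular | $1+\gamma^{-1}r^{-9/4}$ | $\gamma^{-1}(r\Lambda)^{-9/4}$ | an example with $K\asymp(r\Lambda)^{1/2}$, if $h\lesssim K^{-1}$, $P\gtrsim K\Lambda$ |
| arbitrary | $1+\gamma^{-1}r^{-2}$ | $\gamma^{-1}r^{-2}$ | an example with $K\asymp r$, if $h\lesssim r^{-1/2}$, $P\gtrsim r\Lambda$ |

The Newton operator has layers of width $\gamma^{1/4}$, so one expects to need $\gamma^{-1/4}$ terms to follow a moving boundary. Clustering the parameters does need that many. General Kronecker sums need only about $\gamma^{-2/9}$ in the first row.

Several tools come from elsewhere. Rank bounds for perturbed identity matrices are due to Alon [1]; for triangular matrices see Milo [15] and the earlier work cited there. We use an elementary rectangular variant, together with an extreme-point argument from the theory of widths [16]. The upper bounds combine Whitney chains [5], the width theorem of Kashin [11] and Garnaev and Gluskin [8], and Maiorov's distribution of dimensions over scales [14].

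Section 2 describes the Newton matrix. Section 3 proves the lower bounds, and Section 4 constructs the matching preconditioners. Section 5 shows that the free sets in question occur at optimal solutions. Section 6 concludes.

## 2. Problem formulation and Kronecker rank

### 2.1. The Newton matrix

Let $D=(0,1)^2$, let $\xi$ be uniformly distributed on $\Gamma=[-1,1]^K$, and let $0<\gamma\le1/2$. The control problem is
$$
\min\ \tfrac12\mathbb E\|y-y_d\|_{L^2(D)}^2+\tfrac\gamma2\mathbb E\|u\|_{L^2(D)}^2,\qquad
-\nabla\cdot(\kappa\nabla y)=u,\quad y|_{\partial D}=0,\quad a\le u\le b .
$$
We assume throughout that $0<\kappa_-\le\kappa\le\kappa_+$ and that $\kappa(\cdot,\xi)$ has Lipschitz constant at most $L_\kappa$. Unless stated otherwise, the constants $c,C>0$ and those implied by $\asymp$ depend only on $\kappa_\pm$, $L_\kappa$ and the number $A$ introduced below.

We use the discretization of [13]. The spatial elements are bilinear, with four-point Gauss assembly, on a uniform mesh whose width $h\le1/4$ is a power of two. The interior nodes form the set $\mathcal N$. The consistent and lumped mass matrices are $M_D$ and $M_L$.

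The polynomials $\psi_1,\dots,\psi_{n_P}$ are an orthonormal basis for total degree $P$. The rule $(\xi^k,w_k)$ has points in $\Gamma$ and positive weights, and is exact for total degree $2P$. For a coefficient vector $\mathbf v=(v_1,\dots,v_{n_P})$, put
$$
v^k=\sum_i\psi_i(\xi^k)v_i,\qquad E\mathbf v=(v^k)_k,\qquad W=\operatorname{diag}(w_k)\otimes M_L .
$$

Let $\mathcal K$ be the SG stiffness matrix, $\mathcal M=I\otimes M_D$ and $H=\mathcal K\mathcal M^{-1}\mathcal K$. The discrete adjoint is the unique solution of
$$
H\mathbf p-\mathcal K\mathbf y_d+E^\top W\operatorname{Proj}_{[a,b]}(E\mathbf p/\gamma)=0, \tag{2.1}
$$
and the Newton matrix is
$$
J=H+\gamma^{-1}E^\top W\mathsf DE .
$$
The diagonal mask $\mathsf D$ selects the free nodes $\omega_k=\{x\in\mathcal N:a<p^k(x)/\gamma<b\}$.

**Theorem 2.1 ([13, Theorem 5.7]).** *Let $K_\Delta$ be the spatial stiffness matrix with coefficient one. Then*
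$$
c\,I\otimes K_\Delta M_D^{-1}K_\Delta\preceq H\preceq C\,I\otimes K_\Delta M_D^{-1}K_\Delta .
$$

This is the cited theorem with reference weights equal to one. Its coefficient blocks $(\mathbb E[\kappa(x,\cdot)\psi_i\psi_j])_{ij}$ have spectra in $[\kappa_-,\kappa_+]$ and are $L_\kappa$-Lipschitz in $x$.

Extend a nodal vector $v$ to $h\mathbb Z^2$ so that it is odd and 2-periodic in each variable. With the five-point Laplacian $\Delta_h$, define
$$
\|v\|_S^2=h^2\sum_{x\in S\cap h\mathbb Z^2}v(x)^2,\qquad
\mathfrak e(v)=\|\Delta_hv\|_D^2,\qquad
\mathfrak j_k(v)=\mathfrak e(v)+\gamma^{-1}\|v\|_{\omega_k}^2 .
$$

**Lemma 2.2.** *We have $\|v\|_D^2\le\mathfrak e(v)$ and*
$$
\mathbf v^\top H\mathbf v\asymp\sum_kw_k\mathfrak e(v^k),\qquad
\mathbf v^\top J\mathbf v\asymp\sum_kw_k\mathfrak j_k(v^k).
$$

*Proof.* The eigenvalues of $-\Delta_h$ are at least 16, which gives the first claim.

Let $m_i\in[h/3,h]$ and $s_i$ be the eigenvalues of the one-dimensional mass and stiffness matrices. The sine basis diagonalizes $K_\Delta M_D^{-1}K_\Delta$ and $\mathfrak e$, with eigenvalues $(m_is_j+m_js_i)^2/(m_im_j)$ and $(s_i+s_j)^2$. Their ratio lies in $[1/3,3]$. Now use Theorem 2.1, the exactness of the rule, and $\frac12h^2I\preceq M_L\preceq h^2I$. ∎

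### 2.2. Kronecker rank and classes of free sets

A matrix has *Kronecker rank* at most $r$ if it equals $\sum_{i=1}^rG_i\otimes B_i$, where the $G_i$ act on the stochastic index and the $B_i$ on the spatial index. The factors are otherwise arbitrary. They may be dense and may depend on $\gamma$ and on the mask. For $r\ge1$, define
$$
\chi_r(J)=\inf\{\operatorname{cond}(\mathcal B^{-1}J):\ \mathcal B\succ0,\ \ \mathcal B\text{ or }\mathcal B^{-1}\text{ has Kronecker rank at most }r\},
$$
where $\operatorname{cond}$ is the ratio of the extreme eigenvalues. By Lemma 2.2, the choice $\mathcal B=I\otimes K_\Delta M_D^{-1}K_\Delta$ gives
$$
\chi_1(J)\le C\gamma^{-1}. \tag{2.2}
$$

We describe the mask by a function $\varrho$ on $\overline D\times\Gamma$, through
$$
\omega_k=\{x\in\mathcal N:\varrho(x,\xi^k)>0\}.
$$
The following assumptions are used only where they are named.

**Assumption 2.3 (moving boundary).** The function $\varrho$ is $C^1$ near an interior point $(\bar x,\bar\xi)$ of $D\times\Gamma$. At this point $\varrho=0$, $\nabla_x\varrho\ne0$ and $\nabla_\xi\varrho\ne0$.

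**Assumption 2.4 (regular free sets).** There is $A\ge1$ such that each $\varrho_k=\varrho(\cdot,\xi^k)$ satisfies:

- (i) $\varrho_k$ is 1-Lipschitz on $\overline D$.
- (ii) If $0<\varrho_k(x)\le s\le1/A$, there is $y\in\overline D$ with $\varrho_k(y)=s$ and $|y-x|\le As$.
- (iii) For every $s>0$, the set $\{0<\varrho_k<s\}$ has area at most $As$.

We speak of *regular level sets* if, in addition, $\varrho(x,\xi)=\tau(\xi)-\varphi(x)$ with $|\tau|\le A$.

## 3. Lower bounds

### 3.1. Localized test vectors and a rank estimate

We test a preconditioner on products of a polynomial concentrated in a parameter box and a spatial bump. The resulting table of numbers has rank at most $r$. If the preconditioner is good, the table also reproduces the pattern of the mask.

For a box $Z\subset\Gamma$ with center $\zeta$ and half-widths $s_1,\dots,s_K$, put
$$
P(Z)=2\sum_{\nu=1}^K\Big\lceil s_\nu^{-1}\ln\frac{8K}{\gamma s_\nu}\Big\rceil .
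$$

**Lemma 3.1.** *If $P\ge P(Z)$, there is a polynomial $q$ of total degree at most $P$ with*
$$
\sum_kw_kq(\xi^k)^2=1,\qquad \sum_{\xi^k\notin Z}w_kq(\xi^k)^2\le\gamma .
$$

*Proof.* Fix $\nu$, write $s=s_\nu$, and let $m$ be the corresponding ceiling in $P(Z)$. With the Chebyshev polynomial $T_m$, set
$$
\tilde q(t)=T_m\big(1+\tfrac12(s^2-(t-\zeta_\nu)^2)\big).
$$
For $s\le|t-\zeta_\nu|\le2$ we have $|\tilde q|\le1$. For $|t-\zeta_\nu|\le s/2$ the argument is at least $1+3s^2/8\ge\cosh(s/2)$, so $\tilde q\ge e^{ms/2}/2$. Hence $\mathbb E\tilde q^2\ge se^{ms}/8\ge K/\gamma$.

The normalized polynomial $q_\nu$ therefore satisfies $q_\nu^2\le\gamma/K$ on the part of $[-1,1]$ outside the $\nu$th interval of $Z$. Let $q=\prod_\nu q_\nu(\xi_\nu)$. By exactness of the rule, the points whose $\nu$th coordinate lies outside that interval contribute at most $(\gamma/K)\,\mathbb E\prod_{\nu'\ne\nu}q_{\nu'}^2=\gamma/K$. Sum over $\nu$. ∎

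Consider finitely many boxes $Z_i$ with $P\ge P(Z_i)$, and closed axis-parallel squares $Q_j\subset D$ of common side $\delta\ge4h$. Call $(i,j)$ *free* if $\varrho>0$ on $Q_j\times Z_i$, and *saturated* if $\varrho\le0$ there. Suppose that every pair has one of these two types.

**Lemma 3.2.** *Let $\mathcal B$ be admissible in the definition of $\chi_r(J)$, and let $\chi=\operatorname{cond}(\mathcal B^{-1}J)$. Put*
$$
\varepsilon=C_1\chi\gamma\delta^{-4} \tag{3.1}
$$
*with a suitable constant $C_1$. There is a matrix $X$ of rank at most $r$ whose entries lie in $[1,\varepsilon/\gamma]$ for the pairs of one type, and in $[0,\varepsilon]$ for the pairs of the other type.*

We call these entries *large* and *small*, respectively.

*Proof.* Scale to $Q_j$ a fixed smooth bump that equals one on the concentric square of half the side. Normalizing its nodal values gives $v_j$, supported in $Q_j$, with $\|v_j\|_D=1$ and $\mathfrak e(v_j)\le C\delta^{-4}$. Let $q_i$ be given by Lemma 3.1. Identify it with its coefficient vector and put $\mathbf z=q_i\otimes v_j$. Lemma 2.2 yields
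$$
c\gamma^{-1}\le\mathbf z^\top J\mathbf z\le C\gamma^{-1}\delta^{-4}\quad\text{(free)},\qquad
\mathbf z^\top J\mathbf z\le C\delta^{-4}\quad\text{(saturated)}. \tag{3.2}
$$
We claim that also
$$
h^4\mathbf z^\top J^{-1}\mathbf z\le C\gamma\quad\text{(free)},\qquad
c\delta^4\le h^4\mathbf z^\top J^{-1}\mathbf z\le C\quad\text{(saturated)}. \tag{3.3}
$$
The lower bound follows from $h^2\mathbf z^\top\mathbf z=1$, the Cauchy–Schwarz inequality and (3.2). For the upper bounds, use
$$
h^4\mathbf z^\top J^{-1}\mathbf z=\sup_{\mathbf v\ne0}\frac{(h^2\mathbf z^\top\mathbf v)^2}{\mathbf v^\top J\mathbf v},\qquad
|h^2\mathbf z^\top\mathbf v|\le\sum_kw_k|q_i(\xi^k)|\,\|v^k\|_{Q_j}.
$$
The last sum is always at most $C(\mathbf v^\top J\mathbf v)^{1/2}$. For a free pair it is at most
$$
\Big(\sum_{\xi^k\in Z_i}w_k\|v^k\|_{\omega_k}^2\Big)^{1/2}+\Big(\gamma\sum_kw_k\|v^k\|_D^2\Big)^{1/2}\le C(\gamma\,\mathbf v^\top J\mathbf v)^{1/2}.
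$$
This proves (3.3).

Scale $\mathcal B$ so that $J\preceq\mathcal B\preceq\chi J$. Then $J^{-1}\preceq\chi\mathcal B^{-1}\preceq\chi J^{-1}$. According to whether $\mathcal B$ or $\mathcal B^{-1}$ has Kronecker rank at most $r$, take
$$
X_{ij}=c^{-1}\gamma\,\mathbf z^\top\mathcal B\mathbf z\qquad\text{or}\qquad
X_{ij}=c^{-1}\chi\delta^{-4}h^4\,\mathbf z^\top\mathcal B^{-1}\mathbf z .
$$
Each term $G\otimes B$ contributes a multiple of $(q_i^\top Gq_i)(v_j^\top Bv_j)$, which is a matrix of rank at most one. ∎

**Lemma 3.3.** *Select $n>2r\Lambda$ rows and $m$ columns of $X$, and obtain $Y\in\mathbb R^{n\times m}$ by setting the small entries to zero. Suppose that each row of $Y$ has distance at least $\mu>0$ from the span of the preceding rows. Then $\varepsilon>\mu/(2\sqrt m)$.*

*Proof.* Suppose not. Then each row of $Y$ has norm at most $\mu/(2\gamma)$ and lies within $\mu/2$ of the corresponding row of the selected submatrix. By the Eckart–Young theorem, the singular values of $Y$ satisfy
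$$
\sum_{i\le r}\sigma_i^2\le\frac{n\mu^2}{4\gamma^2},\qquad \sum_{i>r}\sigma_i^2\le\frac{n\mu^2}4 .
$$
Gram–Schmidt gives $\det(YY^\top)\ge\mu^{2n}$. Applying the arithmetic–geometric mean inequality to each group, we find
$$
\mu^{2n}\le\Big(\frac nr\Big)^r\Big(\frac n{n-r}\Big)^{n-r}\Big(\frac{\mu^2}4\Big)^n\gamma^{-2r}\le2^{-n}\mu^{2n}\gamma^{-2r}.
$$
Thus $n\le2r\Lambda$, a contradiction. ∎

### 3.2. A moving free boundary

**Theorem 3.4.** *Under Assumption 2.3 there are constants $c,C>0$, depending also on $\varrho$ and $K$, such that*
$$
\chi_r(J)\ge c\,\gamma^{-1}(r\Lambda)^{-9/2}
\qquad\text{whenever } h\le\frac c{r\Lambda}\ \text{ and }\ P\ge Cr\Lambda^2 .
$$

*Proof.* Since $\chi_r\ge1$, we may assume $r\Lambda\le1/\gamma$. Let $n=\lfloor2r\Lambda\rfloor+2\le4r\Lambda$.

Choose unit vectors $e,f$ such that $e\cdot\nabla_x\varrho\le-c_0<0$ and $f\cdot\nabla_\xi\varrho\ne0$ near $(\bar x,\bar\xi)$. For a small fixed $s_0>0$, the implicit function theorem gives a continuous function $t$ with $t(0)=0$ and
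$$
\varrho(\bar x+se,\bar\xi+t(s)f)=0\qquad(0\le s\le s_0).
$$
For $1\le i,j\le n$, put
$$
x_j=\bar x+(j-\tfrac12)\tfrac{s_0}n\,e,\qquad \zeta_i=\bar\xi+t(is_0/n)f .
$$
Then $\varrho(x_j,\zeta_i)\ge c_0s_0/(2n)$ for $j\le i$, and $\varrho(x_j,\zeta_i)\le-c_0s_0/(2n)$ for $j>i$.

Let $\delta=c_1/n$. Take $Q_j$ with center $x_j$ and side $\delta$, and $Z_i$ with center $\zeta_i$ and all half-widths equal to $\delta$. The gradient of $\varrho$ is bounded near $(\bar x,\bar\xi)$. So for small $c_1$ the pair $(i,j)$ is free if $j\le i$ and saturated if $j>i$. The hypotheses give $\delta\ge4h$ and $P(Z_i)\le Cr\Lambda^2\le P$, and Lemma 3.2 applies.

If the free entries are large, then $Y$ is lower triangular with diagonal entries at least one. If the saturated entries are large, the same holds after we delete the first column and last row and reverse both orders. Lemma 3.3 with $\mu=1$ gives $\varepsilon>1/(2\sqrt n)$. By (3.1), $\chi\ge c\gamma^{-1}n^{-9/2}$. ∎

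The case $r=1$ includes the preconditioner $P_k$ of [13]. Under these hypotheses, no single Kronecker product improves on (2.2), which ignores the control term, by more than a power of $\Lambda$.

**Remark 3.5 (clustering).** Under the same hypotheses, suppose that quadratic forms $\mathfrak p_k$ with $\mathfrak j_k\le\mathfrak p_k\le\chi\mathfrak j_k$ take only $r$ distinct values. Then $\chi\ge c\gamma^{-1}r^{-4}$.

To see this, assume $r\le1/\gamma$ and repeat the construction with $n=r+1$. Each box contains a quadrature point by Lemma 3.1. So the points in two boxes $Z_i$ and $Z_j$, with $i<j$, share a form. Evaluating it at $v_j$ gives $\gamma^{-1}\le C\chi\delta^{-4}$.

### 3.3. Growing stochastic dimension

More random variables allow the boundary to change its shape as well as its position. Let $n$ be the least even integer greater than $2\sqrt{r\Lambda}$, and let $K=n+1$. Define the disjoint hat functions
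$$
\phi_j(t)=\max\Big\{0,\ \frac1{8n}-\Big|t-\frac{j-1/2}n\Big|\Big\},\qquad j=1,\dots,n,
$$
and set
$$
2\varrho(x,\xi)=\frac12+\frac{\xi_K}4+\sum_{j=1}^n\xi_j\phi_j(x_1)-x_2 . \tag{3.4}
$$
Each free set lies below a 1-Lipschitz graph with values in $[7/32,25/32]$. Moving vertically shows that Assumption 2.4 holds with $A=10$.

**Theorem 3.6.** *For the mask given by (3.4), if $h\le c/K$ and $P\ge CK\Lambda$, then*
$$
\chi_r(J)\ge c\,\gamma^{-1}(r\Lambda)^{-9/4}.
$$

*Proof.* Again assume $r\Lambda\le1/\gamma$. Put $\delta=1/(100n)$ and $\zeta_i=-1+(2i-1)/n$ for $1\le i\le n$. For $\sigma\in\{\pm1\}^n$, let
$$
Z_{i,\sigma}=\{\xi:\ |\xi_K-\zeta_i|\le\delta,\ \ \tfrac14\le\sigma_j\xi_j\le\tfrac34\ \text{ for }j\le n\}.
$$
Then $P(Z_{i,\sigma})\le CK\Lambda$. Let $Q_{i',j}$ have side $\delta$ and center $\big(\frac{j-1/2}n,\frac12+\frac{\zeta_{i'}}4\big)$. On $Q_{i',j}\times Z_{i,\sigma}$,
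$$
|2\varrho-50\delta(i-i')-\xi_j\phi_j(x_1)|\le\delta,\qquad 3\delta\le\sigma_j\xi_j\phi_j(x_1)\le10\delta .
$$
The pair is therefore free if $i'<i$ and saturated if $i'>i$. For $i'=i$ it is free if $\sigma_j=1$ and saturated otherwise.

Apply Lemma 3.2, keep all $n^2$ columns, and set the small entries to zero. We select $n/2$ rows for each $i$. Take $i$ in increasing order if the free entries are large, and in decreasing order otherwise. In both cases the rows selected for earlier values of $i$ vanish on the column block $i'=i$.

Suppose that fewer than $n/2$ rows have been selected for the current $i$. Consider the polytope of all $y\in[-1,1]^n$ orthogonal to $\mathbf 1$ and to the $i$th blocks of these rows. There are at most $n/2$ equations, so a vertex $y$ has at least $n/2$ coordinates equal to $\pm1$.

Choose $\sigma$ so that the large entries of row $(i,\sigma)$ in block $i$ lie exactly where $y_j>0$. Extended by zero, $y$ is orthogonal to all rows selected so far. Its inner product with the new row is at least
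$$
\sum_j\max\{y_j,0\}=\tfrac12\|y\|_1\ge n/4 .
$$
Since $\|y\|_2\le\sqrt n$, the new row has distance at least $\mu=\sqrt n/4$ from their span.

We obtain $n^2/2>2r\Lambda$ rows. Lemma 3.3 gives $\varepsilon>1/(8\sqrt n)$, so $\chi\ge c\gamma^{-1}n^{-9/2}$. Finally, $n\le4\sqrt{r\Lambda}$. ∎

Without regularity, a dimension count suffices.

**Proposition 3.7.** *Let $K=n^2$ be the least square with $K\ge r+2$. Divide $D$ into $K$ equal square cells, and let $\varrho(x,\xi)=\xi_j$ on cell $j$. If $h\le cr^{-1/2}$ and $P\ge Cr\Lambda$, then $\chi_r(J)\ge c\gamma^{-1}r^{-2}$.*

*Proof.* Assume $r\le1/\gamma$. Apply Lemma 3.2 to the squares of side $\delta=1/(2n)$ centered in the cells and the boxes $\{\frac14\le\sigma_j\xi_j\le\frac34\text{ for all }j\}$, where $\sigma\in\{\pm1\}^K$.

There is $y\ne0$ with $Xy=0$ and $\mathbf 1^\top y=0$. Take the row whose large entries lie exactly where $y_j>0$. It gives $0\ge(1-\varepsilon)\|y\|_1/2$, so $\varepsilon\ge1$. Now use (3.1). ∎

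## 4. Low-rank preconditioners and spectral bounds

### 4.1. Reduction to the quadrature points

It suffices to approximate all the forms $\mathfrak j_k$ from one space of low dimension.

**Lemma 4.1.** *Suppose that quadratic forms $\mathfrak p_k$ lie in a space of dimension at most $r$ and satisfy $\alpha\mathfrak j_k\le\mathfrak p_k\le\beta\mathfrak j_k$ with $\alpha>0$. Define the symmetric matrix $\mathcal B$ by $\mathbf v^\top\mathcal B\mathbf v=\sum_kw_k\mathfrak p_k(v^k)$. Then $\mathcal B\succ0$ has Kronecker rank at most $r$, and $\operatorname{cond}(\mathcal B^{-1}J)\le C\beta/\alpha$.*

*Proof.* Write the matrix of $\mathfrak p_k$ as $\sum_{i\le r}g_{ki}B_i$, and let $\psi=(\psi_1,\dots,\psi_{n_P})^\top$. Then $\mathcal B=\sum_iG_i\otimes B_i$ with $G_i=\sum_kw_kg_{ki}\psi(\xi^k)\psi(\xi^k)^\top$. The spectral bound follows from Lemma 2.2. ∎

Let $\partial_i$ be the forward difference quotients, and put $|v|_{2,R}^2=\sum_{i,j}\|\partial_i\partial_jv\|_R^2$. From now on, squares are half-open and have their corners in $h\mathbb Z^2$.

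**Lemma 4.2.** *We have $|v|_{2,[0,2)^2}^2=4\mathfrak e(v)$. For every square $R$ of side $s$,*
$$
\min_{f\text{ affine}}\|v-f\|_R^2\le Cs^4|v|_{2,R}^2 .
$$

*Proof.* On a period, Parseval's identity gives $|v|_2^2=\|\Delta_hv\|^2$. By oddness this equals $4\mathfrak e(v)$.

Choose $f$ so that $v-f$ and both $\partial_i(v-f)$ have mean zero on the nodes of $R$. Then apply the discrete Poincaré inequality twice. ∎

Let $\Pi_Qv$ be the best affine approximation of $v$ on a square $Q$ with side $s\ge2h$ and center $c_Q$. Each coordinate of the nodes of $Q$ has variance $(s^2-h^2)/12\ge s^2/16$. Hence every affine $f$ satisfies
$$
|f(x)|\le Cs^{-1}\|f\|_Q\qquad\text{for }|x-c_Q|\le5As . \tag{4.1}
$$

### 4.2. A multilevel splitting of the free-set term

We next replace $\|v\|_{\omega_k}^2$ by a coarse term and a sum of local forms that vanish on affine functions. Errors in the weights of these local forms can then be absorbed by $\mathfrak e$.

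Let Assumption 2.4 hold, and fix a power of two $\delta$ with $2h\le\delta\le1/(4A)$. Put $\delta_\ell=2^{-\ell}\delta$ for $0\le\ell\le L$, where $\delta_L=2h$. Let $\mathcal Q_\ell$ be the dyadic squares of side $\delta_\ell$ in $[0,1)^2$.

For $\ell\ge1$, a *link* of level $\ell$ is a pair $\lambda=(Q,Q')\in\mathcal Q_{\ell-1}\times\mathcal Q_\ell$ with $|c_Q-c_{Q'}|\le15A\delta_\ell$. These links form a set $\mathcal L_\ell$ of size at most $C\delta_\ell^{-2}$. Define the quadratic forms
$$
\mathfrak b_\lambda(v)=\min_{f\text{ affine}}\|v-f\|_{Q\cup Q'}^2 .
$$
Each link lies in a square of side $C\delta_\ell$ centered at $c_{Q'}$. For fixed $\ell$ these squares have bounded overlap, so Lemma 4.2 gives
$$
\sum_{\lambda\in\mathcal L_\ell}\mathfrak b_\lambda(v)\le C_2\delta_\ell^4\,\mathfrak e(v). \tag{4.2}
$$

Call sets $U\subset[0,1)^2$ and $S_\ell\subset\mathcal L_\ell$ *admissible for $\varrho_k$* if the following hold.

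- The set $U$ contains every point of $[0,1)^2$ with $\varrho_k\ge2\delta$, and $\varrho_k>0$ on $U$.
- The set $S_\ell$ contains every link for which both $\varrho_k(c_Q)$ and $\varrho_k(c_{Q'})$ lie in $[3\delta_\ell,10\delta_\ell]$.
- For every link in $S_\ell$, both values lie in $[2\delta_\ell,11\delta_\ell]$.

**Lemma 4.3.** *For admissible sets, the form $\mathfrak c_k(v)=\|v\|_U^2+\sum_{\ell=1}^L\sum_{\lambda\in S_\ell}\mathfrak b_\lambda(v)$ satisfies*
$$
\mathfrak c_k(v)\le C\|v\|_{\omega_k}^2,\qquad \|v\|_{\omega_k}^2\le C\big(\mathfrak c_k(v)+h^4\mathfrak e(v)\big).
$$
*Moreover, $|S_\ell|\le C/\delta_\ell$.*

*Proof.* For $\lambda=(Q,Q')\in S_\ell$ we have $\delta_\ell/2<\varrho_k<13\delta_\ell$ on $Q\cup Q'$. A point can lie in such sets for at most five levels, and for boundedly many links on each level. So these sets have bounded overlap, which proves the first inequality. The bound on $|S_\ell|$ follows from Assumption 2.4(iii).

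*Chains.* Nodes with $\varrho_k\ge4\delta$ lie in $U$. Consider a node $x\in\omega_k$ with $\varrho_k(x)<4\delta$. Let $m$ be the least level with $\varrho_k(x)\ge4\delta_m$, and let $Q_m\in\mathcal Q_m$ contain $x$. If there is no such level, call $x$ *marginal* and put $m=L$.

For $\ell<m$, and also for $\ell=m$ in the marginal case, Assumption 2.4(ii) provides $y_\ell$ with $\varrho_k(y_\ell)=4\delta_\ell$ and $|y_\ell-x|\le4A\delta_\ell$. Choose $Q_\ell\in\mathcal Q_\ell$ whose closure contains $y_\ell$. For all $\ell\le m$,
$$
|c_{Q_\ell}-x|\le5A\delta_\ell,\qquad 3\delta_\ell\le\varrho_k(c_{Q_\ell})\le9\delta_\ell .
$$
For $\ell<m$ the last bound improves to $5\delta_\ell$. Hence $\lambda_\ell=(Q_{\ell-1},Q_\ell)$ belongs to $S_\ell$ for $1\le\ell\le m$.

Let $f$ be the minimizer in $\mathfrak b_{\lambda_\ell}(v)$. For either square $Q$ of this link,
$$
\|\Pi_Qv-f\|_Q\le\|v-f\|_Q\le\mathfrak b_{\lambda_\ell}(v)^{1/2}.
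$$
Telescoping and (4.1) now give
$$
|v(x)|\le|(v-\Pi_{Q_m}v)(x)|+C\delta^{-1}\|v\|_{Q_0}+C\sum_{\ell=1}^m\delta_\ell^{-1}\mathfrak b_{\lambda_\ell}(v)^{1/2}. \tag{4.3}
$$
We square each term, multiply by $h^2$, and sum over $x$.

*The first term.* A nonmarginal $x$ lies in $Q_m$, and $\|v-\Pi_{Q_m}v\|_{Q_m}^2\le\mathfrak b_{\lambda_m}(v)$. These nodes contribute at most $\mathfrak c_k(v)$.

For marginal $x$, let $R_x\supset Q_L$ be a square of side $Ch$ centered at $x$. Compare with $\Pi_{R_x}v$, and use (4.1) and Lemma 4.2. This bounds the term by
$$
Ch^{-1}\|v-\Pi_{R_x}v\|_{R_x}\le Ch|v|_{2,R_x}.
$$
The squares $R_x$ have bounded overlap, so these nodes contribute at most $Ch^4\mathfrak e(v)$.

*The second term.* Each $Q_0$ lies in $U$ and is used by at most $C\delta^2/h^2$ nodes. The contribution is at most $C\|v\|_U^2$.

*The third term.* We use the maximal function argument of [5]. For $\lambda=(Q,Q')\in S_\ell$, put $a_\lambda=\delta_\ell^{-1}\mathfrak b_\lambda(v)^{1/2}$, and let $O_\lambda$ be the disc of radius $6A\delta_\ell$ about $c_{Q'}$. Summing over all such links, define
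$$
F=\sum_\lambda a_\lambda\mathbf 1_{O_\lambda},\qquad G=\sum_\lambda a_\lambda\mathbf 1_{Q'} .
$$
The sum in (4.3) is bounded by $F$ throughout the cell $x+[0,h)^2$. Its contribution is thus at most $C\|F\|_{L^2(\mathbb R^2)}^2$.

The Hardy–Littlewood maximal function $F^*$ satisfies $\int_{O_\lambda}F\le C\int_{Q'}F^*$, and $\|F^*\|_{L^2}\le C\|F\|_{L^2}$ by the maximal theorem [9]. Therefore
$$
\|F\|_{L^2}^2=\sum_\lambda a_\lambda\int_{O_\lambda}F\le C\int GF^*\le C\|G\|_{L^2}\|F\|_{L^2}.
$$
Bounded overlap gives $\|G\|_{L^2}^2\le C\sum_\lambda\mathfrak b_\lambda(v)\le C\mathfrak c_k(v)$, which completes the proof. ∎

### 4.3. Compression and the main estimate

By (4.2), the indicator vector of $S_\ell$ is needed only up to a small error in the maximum norm. The following theorem achieves this in few dimensions.

**Theorem 4.4 (Kashin [11], Garnaev–Gluskin [8]).** *For every $n\ge1$ and $\nu>0$ there is a subspace $V\subset\mathbb R^n$ of dimension at most $\nu$ such that, with an absolute constant $C$,*
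$$
\min_{g\in V}\|y-g\|_\infty\le C\Big(\frac{\ln(2+n/\nu)}\nu\Big)^{1/2}\|y\|_2\qquad(y\in\mathbb R^n).
$$

The usual statement concerns integers $1\le\nu<n$. The other cases follow by rounding, or by taking $V=\{0\}$ or $V=\mathbb R^n$.

**Theorem 4.5.** *Let $h^4\le\gamma$ and $r\ge1$. There is $\mathcal B\succ0$ of Kronecker rank at most $r$ with*
$$
\operatorname{cond}(\mathcal B^{-1}J)\le C\,(1+\gamma^{-1}r^{-s}),\qquad
s=\begin{cases}9/2&\text{for regular level sets},\\ 9/4&\text{for regular free sets},\\ 2&\text{for arbitrary masks}.\end{cases}
$$
*The constant is independent of $h,K,P,\gamma$ and $r$.*

*Proof.* Fix $\delta$ as in Section 4.2, taking $A=1$ for arbitrary masks. In the first two cases we construct admissible sets $U^k,S_\ell^k$, subspaces $V_\ell\subset\mathbb R^{\mathcal L_\ell}$ independent of $k$, and vectors $g^{k,\ell}\in V_\ell$ with
$$
\|g^{k,\ell}-\mathbf 1_{S_\ell^k}\|_\infty\le\eta_\ell:=C\,2^\ell\ell^{1/2}\delta^{1/2}. \tag{4.4}
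$$

*Regular level sets.* On level $\ell$, round $\tau(\xi^k)$ to a nearest $t\in\delta_\ell\mathbb Z$. There are $n_\ell\le C/\delta_\ell$ possible values. On level zero take $U^k=\{t-\varphi\ge\delta\}$. For $\ell\ge1$ take $S_\ell^k=S_{\ell,t}$, the set of links for which $t-\varphi$ lies in $[2.5\delta_\ell,10.5\delta_\ell]$ at both centers. These sets are admissible.

A link belongs to $S_{\ell,t}$ for at most nine values of $t$. So the linear map that sends the unit vector $e_t\in\mathbb R^{n_\ell}$ to $\mathbf 1_{S_{\ell,t}}$ has norm at most nine in the maximum norms. Apply Theorem 4.4 in $\mathbb R^{n_\ell}$ with $\nu=2^{-\ell}\delta^{-1}$, and let $V_\ell$ be the image of the resulting subspace. Since $n_\ell/\nu\le C4^\ell$, we obtain (4.4). The forms $\|\cdot\|_{U^k}^2$ and the spaces $V_\ell$ account for at most $C\delta^{-1}$ dimensions in total.

*Regular free sets.* Let $U^k$ be the union of the squares $Q\in\mathcal Q_0$ with $\varrho_k(c_Q)\ge\delta$, and take any admissible $S_\ell^k$. Apply Theorem 4.4 in $\mathbb R^{\mathcal L_\ell}$ with $\nu=2^{-\ell}\delta^{-2}$. Here $|\mathcal L_\ell|/\nu\le C8^\ell$, and $\|\mathbf 1_{S_\ell^k}\|_2\le C\delta_\ell^{-1/2}$ by Lemma 4.3. This again gives (4.4). The total dimension is at most $C\delta^{-2}$.

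*The preconditioner in these two cases.* Put
$$
\theta=C_2\gamma^{-1}\sum_{\ell=1}^L\eta_\ell\delta_\ell^4\le C\gamma^{-1}\delta^{9/2},
$$
$$
\mathfrak p_k(v)=(1+\theta)\,\mathfrak e(v)+\gamma^{-1}\Big(\|v\|_{U^k}^2+\sum_{\ell=1}^L\sum_{\lambda\in\mathcal L_\ell}g_\lambda^{k,\ell}\,\mathfrak b_\lambda(v)\Big).
$$
By (4.2) and (4.4),
$$
\mathfrak e+\gamma^{-1}\mathfrak c_k\le\mathfrak p_k\le(1+2\theta)(\mathfrak e+\gamma^{-1}\mathfrak c_k).
$$
Lemma 4.3 and $h^4\le\gamma$ give $\mathfrak e+\gamma^{-1}\mathfrak c_k\asymp\mathfrak j_k$.

*Arbitrary masks.* Let $\Pi v=\Pi_Qv$ on each $Q\in\mathcal Q_0$. Lemma 4.2 gives $\gamma^{-1}\|v-\Pi v\|_D^2\le\theta\,\mathfrak e(v)$, now with $\theta=C\gamma^{-1}\delta^4$. The forms
$$
\mathfrak p_k(v)=(1+2\theta)\,\mathfrak e(v)+2\gamma^{-1}\|\Pi v\|_{\omega_k}^2
$$
satisfy $\mathfrak j_k\le\mathfrak p_k\le(4+6\theta)\mathfrak j_k$. The quadratic forms on affine functions form a space of dimension six, so the $\mathfrak p_k$ span at most $1+6\delta^{-2}$ dimensions.

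*Choice of $\delta$.* Lemma 4.1 now gives Kronecker rank at most $C_3\delta^{-\alpha}$ and condition number at most $C(1+\gamma^{-1}\delta^\beta)$. In the three cases, $(\alpha,\beta)$ equals $(1,\frac92)$, $(2,\frac92)$ and $(2,4)$.

Let $\delta$ be the least power of two with $\delta\ge2h$ and $C_3\delta^{-\alpha}\le r$. If $\delta>1/(4A)$, the one-term preconditioner in (2.2) satisfies the same estimate, and we use it instead. Either $\delta=2h$, in which case $\gamma^{-1}\delta^\beta\le16$, or $\delta\le2(C_3/r)^{1/\alpha}$. The claim follows with $s=\beta/\alpha$. ∎

In the second and third cases the spatial factors do not depend on the mask. Only the stochastic factors change between Newton steps, provided in the second case that the masks stay regular with the same $A$.

**Corollary 4.6.** *Suppose that the free sets are regular level sets satisfying Assumption 2.3, and that $h^4\le\gamma$. Let $r(\chi)$ be the least $r$ with $\chi_r(J)\le\chi$. There are constants $c,C,\chi_0$, depending also on $\varrho$ and $K$, such that for $\chi_0\le\chi\le1/\gamma$,*
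$$
c\min\Big\{\frac{(\gamma\chi)^{-2/9}}\Lambda,\ \frac P{\Lambda^2}\Big\}\le r(\chi)\le\min\Big\{C(\gamma\chi)^{-2/9},\ \binom{K+2P}K\Big\}.
$$

*Proof.* Suppose that $r$ is smaller than the left-hand side, with $c$ small. Since $h\le\gamma^{2/9}$, Theorem 3.4 applies and gives $\chi_r(J)>\chi$.

The first upper bound follows from Theorem 4.5. For the second, take $\mathfrak p_k=\mathfrak j_k$ in Lemma 4.1. The matrices $\psi(\xi)\psi(\xi)^\top$ are polynomial of degree $2P$ in $\xi$, so they span at most $\binom{K+2P}K$ dimensions. ∎

For $K=1$ and fixed $\chi\ge\chi_0$, the required rank is thus $\min\{P,\gamma^{-2/9}\}$ up to a factor $C\Lambda^2$, at every degree $P\ge1$. In particular, some condition on $P$ in Theorem 3.4 is unavoidable.

## 5. Examples

The masks used above occur at exact discrete solutions. Indeed, any prescribed $\mathbf p^*$ solves (2.1) for the target
$$
\mathbf y_d=\mathcal K^{-1}\mathbf f+\mathcal M^{-1}\mathcal K\mathbf p^*,\qquad \mathbf f=E^\top W\operatorname{Proj}_{[a,b]}(E\mathbf p^*/\gamma). \tag{5.1}
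$$
Lemma 2.2 gives $(\mathbf f^\top\mathbf v)^2\le C\max\{a^2,b^2\}\,\mathbf v^\top H\mathbf v$ for every $\mathbf v$. Consequently
$$
\mathbf y_d^\top\mathcal M\mathbf y_d\le2\mathbf f^\top H^{-1}\mathbf f+2\mathbf p^{*\top}H\mathbf p^*\le C\max\{a^2,b^2\}+2\mathbf p^{*\top}H\mathbf p^* . \tag{5.2}
$$

**Example 1.** Let $K=1$, $P\ge1$ and $-a=b=1$. Put $S(x)=\sin(\pi x_1)\sin(\pi x_2)$, and let $\mathbf p^*$ interpolate $\gamma(3+\xi)S(x)$. Since $\mathfrak e(S)\le C$, the target is bounded uniformly in $h$, $P$ and $\gamma$ by (5.2). The optimal mask is described by the fixed function
$$
\varrho(x,\xi)=\frac1\pi\Big(\frac1{3+\xi}-S(x)\Big).
$$
The gradient of $S$ has norm at most $\pi$ and does not vanish on the compact set $\{1/8\le S\le1/2\}\subset D$. This gives Assumptions 2.3 and 2.4(i). The gradient flow gives (ii), and the coarea formula gives (iii). Hence Corollary 4.6 applies to the Newton matrix at the solution.

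**Example 2.** The manufactured problem in [13, Example 1] has the optimal free sets
$$
\{x\in(-1,1)^2:\ 20|S(x)|<10+\xi_1+\xi_2+\xi_3\}.
$$
They stay fixed as $\gamma\to0$ if the amplitude of the manufactured adjoint remains proportional to $\gamma$. Rescaling to the unit square divides $\gamma$ by 16. The levels of $|S|$ lie in $[7/20,13/20]$, away from its critical values. As in Example 1, Corollary 4.6 applies to the mask sampled from these sets.

**Example 3.** The functions $\varrho$ in Section 3.3 are affine in $\xi$. Their masks are optimal for the target (5.1) obtained from $p^*=\gamma(b-t\varrho)$ with small $t>0$. We do not claim a mesh-uniform bound for these targets.

## 6. Conclusions

We have determined the exponents that relate Kronecker rank to conditioning for the Newton matrices of [13]. If the free boundary moves nondegenerately and the discretization is fine enough, no bounded number of Kronecker products retains the robustness of $P_W$. The same holds for approximate inverses. For regular level sets the necessary and sufficient rank is $\gamma^{-2/9}$ up to one logarithm. The worst-case exponents are $4/9$ for regular free sets and $1/2$ for arbitrary ones.

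The results concern condition numbers, not iteration counts. The lower bounds need a growing polynomial degree, so they do not cover the experiments with $P\le4$ in [13]. The constructions bound the Kronecker rank of $\mathcal B$ itself, and we do not provide a fast solver for it.

Three questions remain. The first is whether the logarithmic gap can be closed. The second is whether the same ranks suffice for $\mathcal B^{-1}$, which matters in low-rank iterations [2] and might be approached by a multilevel construction in the spirit of [6]. The third is which exponent in $[2/9,4/9]$ holds for general smooth families with fixed $K\ge2$.

## References

[1] N. Alon, Perturbed identity matrices have high rank: proof and applications, *Combin. Probab. Comput.* 18 (2009).

[2] M. Bachmayr, Low-rank tensor methods for partial differential equations, *Acta Numer.* 32 (2023).

[3] P. Benner, A. Onwunta and M. Stoll, Block-diagonal preconditioning for optimal control problems constrained by PDEs with uncertain inputs, *SIAM J. Matrix Anal. Appl.* 37 (2016).

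[4] A. Bespalov, D. Loghin and R. Youngnoi, Truncation preconditioners for stochastic Galerkin finite element discretizations, arXiv:2006.06428.

[5] B. Bojarski, Remarks on Sobolev imbedding inequalities, in *Complex Analysis, Joensuu 1987*, Lecture Notes in Math. 1351, Springer, 1988.

[6] J. H. Bramble, J. E. Pasciak and J. Xu, Parallel multilevel preconditioners, *Math. Comp.* 55 (1990).

[7] A. Drăgănescu and J. Saraswat, Optimal-order preconditioners for linear systems arising in the semismooth Newton solution of a class of control-constrained problems, arXiv:1411.6065.

[8] A. Yu. Garnaev and E. D. Gluskin, The widths of a Euclidean ball, *Dokl. Akad. Nauk SSSR* 277 (1984).

[9] L. Grafakos, *Classical Fourier Analysis*, 3rd ed., Springer, 2014.

[10] M. Hintermüller, K. Ito and K. Kunisch, The primal-dual active set strategy as a semismooth Newton method, *SIAM J. Optim.* 13 (2002).

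[11] B. S. Kashin, Diameters of some finite-dimensional sets and classes of smooth functions, *Izv. Akad. Nauk SSSR Ser. Mat.* 41 (1977).

[12] Z. Li, A. Onwunta and B. Sousedík, Stochastic Galerkin method and hierarchical preconditioning for PDE-constrained optimization, arXiv:2512.23804.

[13] Z. Li, A. Onwunta and H. Wang, A preconditioned semismooth Newton method for box-constrained elliptic optimal control problems with random coefficients, arXiv:2611.00246.

[14] V. E. Maiorov, Discretization of the problem of diameters, *Uspekhi Mat. Nauk* 30 (1975).

[15] T. Milo, Perturbed triangular matrices have high rank: proof and applications, arXiv:2612.14876.

[16] A. Pinkus, *n-Widths in Approximation Theory*, Springer, 1985.

[17] M. Porcelli, V. Simoncini and M. Tani, Preconditioning of active-set Newton methods for PDE-constrained optimal control problems, arXiv:1407.1144.

[18] C. E. Powell and H. C. Elman, Block-diagonal preconditioning for spectral stochastic finite-element systems, *IMA J. Numer. Anal.* 29 (2009).

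[19] E. Ullmann, A Kronecker product preconditioner for stochastic Galerkin finite element discretizations, *SIAM J. Sci. Comput.* 32 (2010).

[20] W. G. van Harten and L. Scarabosio, Preconditioning across parameter space for the parametric Helmholtz equation, arXiv:2504.00886.

[21] N. Venkovic et al., Preconditioners based on Voronoi quantizers of random variable coefficients for stochastic elliptic partial differential equations, arXiv:2403.07824.

[22] Y. Voet, Preconditioning techniques for generalized Sylvester matrix equations, arXiv:2307.07884.

[23] D. Wachsmuth, A globalized inexact semismooth Newton method for strongly convex optimal control problems, arXiv:2503.21612.

[24] O. Zahm and A. Nouy, Interpolation of inverse operators for preconditioning parameter-dependent equations, arXiv:1504.07903.
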